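\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\Laws}{\mathcal{P}}
\newcommand{\Plan}{\textsc{Plan}}
\newcommand{\Early}{\mathsf{Early}}
\newcommand{\Late}{\mathsf{Late}}
\newcommand{\Unif}{\mathsf{Unif}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\Game}{\mathsf{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond Dynamic Programming in Markov Decision Processes:\\
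Continuous Objectives Are Markov Optimizable or PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which functionals of the return can be optimized efficiently in a Markov Decision Process (MDP), if any algorithm is allowed? For dynamic programming, the continuous ones are known to be the exponential utilities. We prove a counterpart that does not depend on the algorithm. Consider finite-horizon, undiscounted, tabular MDPs with rational data and randomized policies, and fix any functional that is Wasserstein continuous on bounded intervals. If Markov policies are suboptimal in even one MDP, then computing optimal values to a requested number of bits is PSPACE-hard under Turing reductions. No smoothness, monotonicity, convexity or computability is assumed. If they are never suboptimal, then every MDP is solved by mixing two policies obtained from exponential Bellman equations, and by a single one if the functional is monotone. For Lipschitz, efficiently computable functionals, this second case is solvable in polynomial time with an NP oracle. In particular, planning is PSPACE-hard for every continuous utility that is neither affine nor exponential, and for every absolutely continuous distortion of the mean other than the identity.
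\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) usually ranks policies by their expected return. When risk matters, other features of the return are used: expected utilities, variance penalties, or distorted means such as the Conditional Value at Risk (CVaR). Distributional RL \citep{bdr} tracks the whole law of the return, and so seems to put all these objectives within reach. \citet{mgv} showed that it does not. Even with exact distributions, the only continuous functionals that backward induction optimizes in every MDP are, up to equivalence, the mean and the exponential utilities.

That theorem is about one algorithm, and there are others. One can add the accumulated reward to the state \citep{bo,br,pires}, or search over a family of exponential utilities \citep{hau,front}. Lower bounds for all algorithms are known for particular objectives, such as threshold probabilities \citep{hk} and mean--variance trade-offs \citep{mt,psb}, through reductions that use the formula of the objective. It remained possible that some other well-chosen functional would be both tractable and able to express a new attitude to risk.

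We therefore ask two questions:
\begin{itemize}
\item[(i)] Which functionals can be optimized in polynomial time by \emph{some} algorithm?
\item[(ii)] Do they ever require policies that exponential utilities cannot produce?
\end{itemize}

We first study the functionals for which Markov policies are always optimal, which we call \emph{Markov optimizable}. Their optimal policies can be obtained from the exponential Bellman equation (Theorem~\ref{th:structure}), and, if they are Lipschitz, they can be evaluated from a few moments. We then turn to the complexity of planning, and finally apply the results to utilities and distorted means.

The main result is that \emph{every} continuous functional outside this class has a PSPACE-hard planning problem, when the optimal value is requested to a given number of bits (Theorem~\ref{th:main}). A single small MDP in which memory helps is thus a proof of intractability. For question (i), this gives a necessary condition in general, and a complete answer for continuous utilities and absolutely continuous distortions. For question (ii), it gives a negative answer for continuous monotone functionals, unless $\mathrm P=\mathrm{PSPACE}$: if such a functional has a polynomial-time planner, then in each MDP one of its optimal policies is also optimal for an exponential utility.

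\section{Background}

An MDP $\M=(\mathcal X,\mathcal A,p,R,H)$ has finite state and action spaces, a horizon $H$ and a fixed initial state. At step $h$, action $a$ in state $x$ yields a reward $R_h(x,a)$ and an independent next state $X'\sim p_h(x,a,\cdot)$. Each reward takes finitely many values in $[-1,1]$. All probabilities and reward values are rational, written in binary, and listed for each step. The \emph{return} is the sum of the $H$ rewards.

A policy may randomize and may depend on the whole history, rewards included. It is \emph{Markov} if its action law depends only on $(h,x)$. Let $\Ret(\M)$ be the set of return laws of all policies. It is a polytope, since randomized policies give the same laws as mixtures of deterministic ones. We write $\ip f\nu=\int f\,d\nu$, $\tau_c$ for translation by $c$, and $W_1$ for the Wasserstein distance. The MDP $\tau_c\M$ is $\M$ with an additional sure reward $c$.

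\subsection{Functionals of the return}

A \emph{functional} $s$ maps finitely supported laws on $\RR$ to real numbers. It is \emph{continuous} if its restriction to the laws on each bounded interval is $W_1$-continuous. It is \emph{monotone} if it is nondecreasing for first-order stochastic dominance. The two standard families are the following.

\textbf{Expected utilities} are the functionals $\ip f\nu$. They are continuous when $f$ is. The exponential ones are normalized as $U_\lambda(\nu)=\frac1\lambda\log\int e^{\lambda z}\nu(dz)$, and $U_0$ is the mean.

\textbf{Distorted means} are the functionals $\int_0^1\beta'(t)F_\nu^{-1}(t)\,dt$, where $\beta$ is nondecreasing and absolutely continuous, with $\beta(0)=0$ and $\beta(1)=1$. They are continuous.

Exponential utilities satisfy a Bellman equation \citep{hm}:
\begin{equation}\label{eq:bellman}
Q^\lambda_h(x,a)=U_\lambda\Big(\text{law of }R_h(x,a)+\max_{a'}Q^\lambda_{h+1}(X',a')\Big),\qquad Q^\lambda_{H+1}=0 .
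\end{equation}
A policy is \emph{$\lambda$-greedy} if it almost surely plays maximizers of $Q^\lambda_h(x,\cdot)$. It may randomize among ties. These are exactly the policies that maximize $U_\lambda$. Replacing maxima by minima defines the \emph{$\lambda$-antigreedy} policies, which minimize $U_\lambda$.

\subsection{Planning as a computational problem}

For a continuous functional $s$, let $V_s(\M)=\max_{\nu\in\Ret(\M)}s(\nu)$. We write $V_f$ when $s=\ip f\cdot$. Optimal values can be irrational even for exponential utilities, so we formalize exact planning as planning to any requested number of bits.

\begin{definition}[Planning problem]
The input of $\Plan(s)$ is an MDP $\M$ and an integer $k$ in unary. The output is a rational number within $2^{-k}$ of $V_s(\M)$.
\end{definition}

The functional is fixed and is not part of the input. If $\lambda$ is computable in polynomial time, Eq.~\eqref{eq:bellman} solves $\Plan(U_\lambda)$ in polynomial time. Hardness always refers to polynomial-time Turing reductions.

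Upper bounds require some access to $s$. We call $s$ \emph{effective} if, on laws supported in $[-H,H]$, it is $2^{\mathrm{poly}(H)}$-Lipschitz for $W_1$, and its value at an explicitly listed rational law can be computed to $k$ bits in time polynomial in $H$, $k$ and the size of the list.

\section{Markov Optimizable Functionals}\label{sec:markov}

\citet{mgv} call a functional Bellman optimizable if greedy backward induction on distributions optimizes it. We use a weaker notion, which mentions no algorithm.

\begin{definition}[Markov optimizable functional]
A continuous functional $s$ is \emph{Markov optimizable} if, in every MDP $\M$, some randomized Markov policy attains $V_s(\M)$.
\end{definition}

This class is larger than that of the exponential utilities. For example, it contains $\max(U_{-1}+1,U_1)$, which is optimized by solving Eq.~\eqref{eq:bellman} twice. Membership can be tested on problems with a single decision.

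\begin{lemma}[Merging Property]\label{lem:merge}
A continuous functional $s$ is Markov optimizable if and only if
\begin{equation}\label{eq:merge}
s(m+m_0*\nu_0+m_1*\nu_1)\le\max_{t\in[0,1]}s\big(m+(m_0+m_1)*\nu_t\big),\qquad \nu_t=(1-t)\nu_0+t\nu_1,
\end{equation}
for all finitely supported laws $\nu_0,\nu_1$ and nonnegative measures $m,m_0,m_1$ whose masses sum to $1$.
\end{lemma}

Here $m_0$ and $m_1$ describe the accumulated reward on two groups of histories that reach the same state, and $m$ describes the other trajectories. The property says that nothing is lost by treating both groups alike.

It has a strong local consequence. Let $I=\{z_0<\dots<z_n\}$ be an arithmetic progression with $n\ge2$, let $\Laws(I)$ be the simplex of laws on $I$, and let $\nu\in\Laws(I)$ have full support. Adapting a notion of \citet{machina}, we call $f:I\to\RR$ a \emph{local utility} of $s$ at $\nu$ if it is the gradient at $\nu$ of a function $\varphi$ on $\Laws(I)$, differentiable at $\nu$, such that
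\[
\varphi(\mu)<\varphi(\nu)\ \Longrightarrow\ s(\mu)<s(\nu).
\]
If $s$ is differentiable at $\nu$, one can take $\varphi=s$.

\begin{lemma}\label{lem:local}
Let $f$ be a local utility of a Markov optimizable functional, and let $D_i=f(z_i)-f(z_{i-1})$. Then there are $b\in\RR$ and $q\in[0,1]$ such that, with $0^0=1$,
\begin{equation}\label{eq:geom}
D_i=b\,q^{i-1}(1-q)^{n-i},\qquad 1\le i\le n .
\end{equation}
In particular, $D_1D_3=D_2^2$ when $n\ge3$.
\end{lemma}

For $0<q<1$, Eq.~\eqref{eq:geom} means that $f$ is affine or exponential on $I$. This local fact determines where optimal policies lie, even if $s$ is nowhere differentiable.

\begin{theorem}\label{th:structure}
Let $s$ be Markov optimizable and let $\M$ be an MDP.
\begin{itemize}
\item[(a)] If $s$ is monotone, then $V_s(\M)$ is attained by a Markov $\lambda$-greedy policy, for some $\lambda\in\RR$.
\item[(b)] In general, $V_s(\M)$ is attained by drawing, once at the start, one of two Markov policies: a $0$-greedy one, and one that is $\lambda$-greedy or $\lambda$-antigreedy for some $\lambda\in\RR$.
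\end{itemize}
\end{theorem}

The parameter $\lambda$ depends on the MDP. Lemma~\ref{lem:local} also bears on policy evaluation. The moments of the return of a Markov policy can be computed exactly by dynamic programming \citep{sobel,rowland}, and they determine a Lipschitz Markov optimizable functional at an exponential rate.

\begin{proposition}\label{prop:moments}
Let $s$ be Markov optimizable, and $L$-Lipschitz for $W_1$ on the laws supported in $[-2H-1,2H+1]$. For all rational laws $\nu,\mu$ on $[-H,H]$ and all $K\ge1$,
\[
|s(\nu)-s(\mu)|\le L\Big(\max_{j\le K}\big|\ip{z^j}{\nu-\mu}\big|+2H\,2^{-K}\Big).
\]
\end{proposition}

The results of this section are proved in Appendix~\ref{ap:markov}.

\section{Planning}\label{sec:planning}

If a functional is not Markov optimizable, its optimal policies sometimes need memory. This alone says little about running time, since the memory could be small and easy to use. Our main result shows that for continuous functionals, planning is then always hard.

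\begin{theorem}\label{th:main}
Let $s$ be a continuous functional that is not Markov optimizable. Then $\Plan(s)$ is PSPACE-hard, even on MDPs whose returns lie in a fixed bounded interval depending only on $s$.

If moreover $s(\tau_c\nu)>s(\nu)$ for all $\nu$ and all $c>0$, it is also PSPACE-hard to find a first action with the largest optimal value.
\end{theorem}

Here the optimal value of a first action is the maximum of $s$ over the policies that start with it. Combined with Section~\ref{sec:markov}, the theorem gives a dichotomy.

\begin{corollary}\label{cor:dichotomy}
\leavevmode
\begin{itemize}
\item[(a)] Assume $\mathrm P\ne\mathrm{PSPACE}$. If $s$ is continuous and $\Plan(s)$ is solvable in polynomial time, then $s$ is Markov optimizable, and the conclusions of Theorem~\ref{th:structure} hold.
\item[(b)] Let $s$ be effective. Then $\Plan(s)$ is solvable in polynomial time with an NP oracle if $s$ is Markov optimizable, and is PSPACE-hard otherwise.
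\end{itemize}
\end{corollary}

The reduction starts from \emph{subset-sum games}. Such a game is given by a target $T$ and by natural numbers $a_i^0,a_i^1,b_i^0,b_i^1$ for $i\le n$, all in binary. In round $i$, an adversary picks $a_i^0$ or $a_i^1$, and then the player picks $b_i^0$ or $b_i^1$. The player wins if the sum $S$ of all picks equals $T$. Deciding whether the player has a winning strategy is PSPACE-complete \citep{fj,travers}. We then call the game \emph{winning}, and otherwise \emph{losing}. Let $N$ be $1+T$ plus the sum of the $4n$ numbers.

The difficulty is that we know almost nothing about $s$. The instances must encode the game in exponentially small rewards, and continuity gives no usable estimate at that scale. We avoid estimates on $s$ by proving exact inclusions between sets of return laws.

\begin{proposition}\label{prop:chain}
Let $s$ be continuous and not Markov optimizable. There are rationals $\theta_0<\theta_1$ and $\delta>0$ with the following property. From a subset-sum game, one can compute in polynomial time a power of two $J$ with $\log J=O(n+\log N)$. From the game and any $j\in\{0,\dots,J\}$, one can compute in polynomial time MDPs $\K_j$ and $\K_j^+$, with returns in a fixed bounded interval, such that:
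\begin{itemize}
\item[(a)] $V_s(\K_0)<\theta_0$, and $V_s(\tau_{-c}\K_J)>\theta_1$ for $0\le c\le\delta$;
\item[(b)] if the game is winning, $\Ret(\K_j^+)=\Ret(\K_j)$ for all $j$;
\item[(c)] if the game is losing, $\Ret(\K_j^+)\supseteq\Ret(\K_{j+1})$ for all $j<J$.
\end{itemize}
\end{proposition}

By (a), the value rises by at least $(\theta_1-\theta_0)/J$ at some step of the chain $\K_0,\dots,\K_J$. A planner can locate such a step by bisection. One more call, on $\K_j^+$, then decides the game.

The construction has two ideas. First, if memory helps, there is a choice between two lotteries whose best answer depends on the accumulated reward. We build an MDP in which the agent must give up this choice on a small set of trajectories, and selects that set by playing the game. It would like to give up the choice exactly where it is indifferent. We then offer an extra action that achieves this directly. The action is redundant if the game is winning, and valuable if it is losing.

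Second, in the losing case the value of the extra action covers, for all utilities at once and up to a small error, a fraction $1/J$ of the value of memory. Along the chain, memory is granted in $J$ equal parts, and the error is paid for by slowly withdrawing a small chance to choose the return freely. An inequality between optimal values for all utilities is an inclusion between sets of return laws, so it applies to $s$. The full proofs are in Appendix~\ref{ap:main}.

\section{Utilities and Distorted Means}

By Lemma~\ref{lem:local} and Theorem~\ref{th:main}, a continuous functional is PSPACE-hard to optimize as soon as it has one local utility, on four equally spaced points, with $D_1D_3\ne D_2^2$.

\begin{corollary}\label{cor:examples}
$\Plan(s)$ is PSPACE-hard when $s$ is:
\begin{itemize}
\item[(a)] an expected utility whose function $f$ is continuous and not of the form $a+bz$ or $a+be^{\lambda z}$;
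\item[(b)] a distorted mean other than the mean;
\item[(c)] $a\cdot\mathrm{mean}+c\cdot\mathrm{variance}$, for any $a\in\RR$ and any $c\ne0$;
\item[(d)] $\frac12(U_{-1}+U_1)$ or $\min(U_{-1}+1,U_1)$.
\end{itemize}
In case (a), the problem is solvable in polynomial space if $s$ is effective.
\end{corollary}

The functionals excluded in (a) and (b) are solved by dynamic programming. For these two families, therefore, no polynomial-time algorithm optimizes more objectives than dynamic programming does, unless $\mathrm P=\mathrm{PSPACE}$.

The hardness does not come from policy evaluation. The utilities $z^2$ and $z-e^{-z}$ can be evaluated by dynamic programming for any Markov policy, yet both fall under (a). The second is a one-switch utility, a class studied in planning as a small step beyond the exponential \citep{lk}. Case (d) shows how sharp the boundary is: the maximum of two exponential objectives is easy, while their average and their minimum can be PSPACE-hard.

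\section{Discussions and Related Work}

\paragraph{Characterizations of exponential utilities.}
The special role of these utilities in time-consistent decision making is classical \citep{ks}. \citet{mgv} established it for distributional dynamic programming, and their counterexamples with one decision are the model for Lemma~\ref{lem:merge}. Related characterizations concern stock-augmented dynamic programming \citep{pires}, epistemic uncertainty \citep{benyamine}, and axioms for risk in MDPs \citep{axiomatic}. \citet{hau} showed that the Entropic Value at Risk has optimal policies that are $\lambda$-greedy. \citet{front} proposed to compute the $\lambda$-greedy policies for all $\lambda\le0$ and to select among them for other objectives. If both signs of $\lambda$ and randomization among ties are allowed, Corollary~\ref{cor:dichotomy} shows that this selection is exact for every tractable continuous monotone objective, unless $\mathrm P=\mathrm{PSPACE}$.

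\paragraph{Earlier lower bounds.}
The closest result is that of \citet{hk}, who proved PSPACE-completeness for threshold probabilities in acyclic MDPs by a reduction from quantified subset sum. We borrow from them the use of such games with a random adversary. Hardness is also known for mean--variance constraints \citep{mt}, conditional expectations \citep{baier} and variance-penalized expectations \citep{psb}. \citet{bertrand} give pseudo-polynomial algorithms and a PSPACE lower bound for a broad class of utilities of discounted sums. We know of no published lower bound for arbitrary nonlinear functionals. The chain in Proposition~\ref{prop:chain} is a form of the hybrid argument from cryptography \citep{gm}.

\paragraph{The role of precision.}
Theorem~\ref{th:main} concerns high precision, and it has to. For a Lipschitz utility, rounding the rewards and augmenting the state gives accuracy $\varepsilon$ in time polynomial in $|\M|$ and $1/\varepsilon$. A power of $1/\varepsilon$ is unavoidable under the Exponential Time Hypothesis: no functional covered by Theorem~\ref{th:main} can be optimized in time $\mathrm{poly}(|\M|)\,(1/\varepsilon)^{o(1)}$. Appendix~\ref{ap:remarks} proves this, and shows that continuity cannot be dropped from the theorem.

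\paragraph{What remains open.}
We do not classify the Markov optimizable functionals into those that admit polynomial-time planning and those that do not. The reduction is also adaptive, and we do not know whether a many-one reduction exists for every continuous functional.

\section{Conclusion}

The limits of dynamic programming for objectives beyond the mean largely reflect the complexity of the problem itself. For a continuous functional, one MDP in which memory helps makes high-precision planning PSPACE-hard. If there is no such MDP, optimal policies can be built from the exponential Bellman equation. Unless $\mathrm P=\mathrm{PSPACE}$, efficient planners for the remaining continuous objectives must accept limited precision or exploit additional structure in the MDP.

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.15085(2026)]{axiomatic}
An axiomatic characterization of risk in Markov decision processes. arXiv:2612.15085, 2026.

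\bibitem[\'Avila Pires et~al.(2025)]{pires}
B.~\'Avila Pires, M.~Rowland, D.~Borsa, Z.~D. Guo, K.~Khetarpal, A.~Barreto, D.~Abel, R.~Munos, and W.~Dabney. Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028, 2025.

\bibitem[Baier et~al.(2017)]{baier}
C.~Baier, J.~Klein, S.~Kl\"uppelholz, and S.~Wunderlich. Maximizing the conditional expected reward for reaching the goal. In \emph{TACAS}, 2017.

\bibitem[B\"auerle and Ott(2011)]{bo}
N.~B\"auerle and J.~Ott. Markov decision processes with average-value-at-risk criteria. \emph{Mathematical Methods of Operations Research}, 74, 2011.

\bibitem[B\"auerle and Rieder(2014)]{br}
N.~B\"auerle and U.~Rieder. More risk-sensitive Markov decision processes. \emph{Mathematics of Operations Research}, 39, 2014.

\bibitem[Bellemare et~al.(2023)]{bdr}
M.~G. Bellemare, W.~Dabney, and M.~Rowland. \emph{Distributional Reinforcement Learning}. MIT Press, 2023.

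\bibitem[Benyamine et~al.(2026)]{benyamine}
A.~Benyamine, J.~Grand-Cl\'ement, M.~Petrik, M.~I. Jordan, and A.~Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381, 2026.

\bibitem[Bertrand et~al.(2026)]{bertrand}
N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin, and M.~Vardi. Categorizer automata for discounted-sum payoffs. arXiv:2608.26763, 2026.

\bibitem[Fearnley and Jurdzi\'nski(2015)]{fj}
J.~Fearnley and M.~Jurdzi\'nski. Reachability in two-clock timed automata is PSPACE-complete. \emph{Information and Computation}, 243, 2015.

\bibitem[Goldwasser and Micali(1984)]{gm}
S.~Goldwasser and S.~Micali. Probabilistic encryption. \emph{Journal of Computer and System Sciences}, 28, 1984.

\bibitem[Haase and Kiefer(2015)]{hk}
C.~Haase and S.~Kiefer. The odds of staying on budget. In \emph{ICALP}, 2015.

\bibitem[Hau et~al.(2023)]{hau}
J.~L. Hau, M.~Petrik, and M.~Ghavamzadeh. Entropic risk optimization in discounted MDPs. In \emph{AISTATS}, 2023.

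\bibitem[Howard and Matheson(1972)]{hm}
R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Science}, 18, 1972.

\bibitem[Impagliazzo et~al.(2001)]{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 2001.

\bibitem[Kupper and Schachermayer(2009)]{ks}
M.~Kupper and W.~Schachermayer. Representation results for law invariant time consistent functions. \emph{Mathematics and Financial Economics}, 2, 2009.

\bibitem[Liu and Koenig(2005)]{lk}
Y.~Liu and S.~Koenig. Risk-sensitive planning with one-switch utility functions: value iteration. In \emph{AAAI}, 2005.

\bibitem[Machina(1982)]{machina}
M.~J. Machina. ``Expected utility'' analysis without the independence axiom. \emph{Econometrica}, 50, 1982.

\bibitem[Mannor and Tsitsiklis(2011)]{mt}
S.~Mannor and J.~N. Tsitsiklis. Mean-variance optimization in Markov decision processes. In \emph{ICML}, 2011.

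\bibitem[Marthe et~al.(2023)]{mgv}
A.~Marthe, A.~Garivier, and C.~Vernade. Beyond average return in Markov decision processes. In \emph{NeurIPS}, 2023. arXiv:2310.20266.

\bibitem[Marthe et~al.(2025)]{front}
A.~Marthe, S.~Bounan, A.~Garivier, and C.~Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.

\bibitem[Piribauer et~al.(2022)]{psb}
J.~Piribauer, O.~Sankur, and C.~Baier. The variance-penalized stochastic shortest path problem. In \emph{ICALP}, 2022.

\bibitem[Rowland et~al.(2019)]{rowland}
M.~Rowland, R.~Dadashi, S.~Kumar, R.~Munos, M.~G. Bellemare, and W.~Dabney. Statistics and samples in distributional reinforcement learning. In \emph{ICML}, 2019.

\bibitem[Sobel(1982)]{sobel}
M.~J. Sobel. The variance of discounted Markov decision processes. \emph{Journal of Applied Probability}, 19, 1982.

\bibitem[Travers(2006)]{travers}
S.~Travers. The complexity of membership problems for circuits over sets of integers. \emph{Theoretical Computer Science}, 369, 2006.

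\end{thebibliography}

\appendix

\section{Additional remarks}\label{ap:remarks}

\subsection{Building MDPs}

We describe MDPs as acyclic graphs with choice nodes, chance nodes and rewards on edges. To convert such a graph, place on each edge a state that pays its reward, split rewards outside $[-1,1]$ over several steps, and pad with zero rewards. Our rewards are bounded by constants, so the size grows only polynomially.

The mixture $\sum_ip_i\M_i$ starts with an observed chance move that selects $\M_i$ with probability $p_i$. Thus $V_f(\sum_ip_i\M_i)=\sum_ip_iV_f(\M_i)$. If a finite set $\Lambda$ contains all returns of $\M$ and $\M'$, separation of convex sets gives
\begin{equation}\label{eq:dual}
\Ret(\M)\subseteq\Ret(\M')\iff V_f(\M)\le V_f(\M')\ \text{ for all } f:\Lambda\to\RR .
\end{equation}

A uniform reward on an arithmetic progression of length $m$ can be generated by a graph of size polynomial in $\log m$. Split the progression into $O(\log m)$ blocks whose lengths are powers of two, draw a block with probability proportional to its length, and draw the binary digits of the position. Turning the chance nodes of this graph into choice nodes lets the agent select any point of the progression.

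\subsection{Dependence on the precision}

The Exponential Time Hypothesis implies that 3-SAT with $m$ variables and $O(m)$ clauses has no $2^{o(m)}$-time algorithm \citep{ipz}. The textbook reduction to Subset Sum produces $O(m)$ numbers of $O(m)$ bits. This is a subset-sum game with a trivial adversary. The proof of Theorem~\ref{th:main} decides it with $O(m)$ calls to a planner, on MDPs of polynomial size, at accuracy $2^{-O(m)}$. A planner running in time $\mathrm{poly}(|\M|)(1/\varepsilon)^{o(1)}$ would therefore contradict the hypothesis.

\subsection{Continuity is needed}

Let $s(\nu)=1$ if the support of $\nu$ lies in $[0,\infty)$ and meets $[3,\infty)$, and $s(\nu)=0$ otherwise. Suppose that a uniform reward in $\{0,1\}$ is followed by a choice between $\delta_0$ and $\frac12(\delta_{-1}+\delta_2)$. Gambling only after the reward $1$ has value $1$, while every Markov policy has value $0$.

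Yet planning for $s$ takes polynomial time. Backward induction gives the largest future return $G_h(x,a)$ that can be guaranteed. Call an action safe at accumulated reward $w$ if $w+G_h(x,a)\ge0$. A policy has nonnegative return exactly when it only plays safe actions. Increasing $w$ keeps safe actions safe, so a forward pass computes the largest $w$ reachable at each $(h,x)$ by safe actions. It remains to compare the largest final value with $3$.

\section{Proofs for Markov optimizable functionals}\label{ap:markov}

\subsection{Proof of Lemma~\ref{lem:merge}}

\begin{proof}
Suppose that \eqref{eq:merge} fails. Both sides are continuous in the positions and weights of the atoms, so it fails with rational data. Build an MDP that first selects one of $m,m_0,m_1$ according to its mass, and pays a reward drawn from the normalized measure. The branch $m$ then stops. The two other branches reach a common state at a common step, where the agent chooses between $\nu_0$ and $\nu_1$. A policy that remembers the branch obtains the law on the left of \eqref{eq:merge}. Markov policies obtain only the laws on the right. So $s$ is not Markov optimizable.

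Conversely, assume \eqref{eq:merge}. Take an optimal policy that is Markov after step $h$, and fix a state $x$. If the mixed action $\sigma$ is played at $(h,x)$, the law $\nu(\sigma)$ of the remaining return is affine in $\sigma$ and does not depend on the history. Group the finitely many histories that reach $(h,x)$ by the mixed action they use.

Suppose there are two groups, with actions $\sigma_0$ and $\sigma_1$. Let $m_0,m_1$ be the sub-probability laws of their accumulated rewards, and let $m$ be the contribution of all other trajectories to the return law. By \eqref{eq:merge} with $\nu_i=\nu(\sigma_i)$, both groups can use a common action $(1-t)\sigma_0+t\sigma_1$ without decreasing $s$. Repeat until one group remains, and do so for each $x$. The policy is now optimal and Markov from step $h$ on. Backward induction from $h=H$ concludes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

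\begin{proof}
Let $u$ be the step of $I$, and put $v=(D_1,\dots,D_{n-1})$ and $v'=(D_2,\dots,D_n)$. Suppose that some $c\in\RR^{n-1}$ satisfies $c\cdot v>0>c\cdot v'$. The signed measure $d=\sum_{i=1}^{n-1}c_i(\delta_{z_i}-\delta_{z_{i-1}})$ has mass zero and satisfies $\ip fd>0>\ip f{\tau_ud}$. After rescaling $c$, we can write $d=\nu_1-\nu_0$ with laws $\nu_0,\nu_1$ on $\{z_0,\dots,z_{n-1}\}$.

Put $m_1=\varepsilon\delta_0$, $m_0=\varepsilon\delta_u$ and $m=\nu-\varepsilon\nu_1-\varepsilon\tau_u\nu_0$. As $\nu$ has full support, $m\ge0$ for small $\varepsilon>0$. The law on the left of \eqref{eq:merge} is $\nu$, and the laws on the right are
\[
\nu-\varepsilon(1-t)\,d+\varepsilon t\,\tau_ud,\qquad t\in[0,1].
\]
For small $\varepsilon$, the function $\varphi$ is smaller than $\varphi(\nu)$ at all these laws. Hence $s$ is smaller than $s(\nu)$ at all of them, which contradicts \eqref{eq:merge}.

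No such $c$ exists, so the segment from $v$ to $-v'$ contains the origin. That is, $qD_i=(1-q)D_{i+1}$ for some $q\in[0,1]$ and all $i<n$, which gives \eqref{eq:geom}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:structure}}

\begin{proof}
The rewards are rational, so all returns lie in an arithmetic progression $I=\{z_0,\dots,z_n\}$ with $n\ge2$. Let $F^+$ be the set of laws in $\Ret(\M)$ that maximize some $U_\lambda$ with $\lambda\in\RR$, and let $F^-$ be the set of those that minimize one. Each is a finite union of faces of $\Ret(\M)$, hence compact. We prove the following claim.

\emph{For every $\rho\in\Laws(I)$, there are $t\in[0,1]$ and $\mu\in F^+\cup F^-$ with $s((1-t)\mu+t\rho)\ge V_s(\M)$. If $s$ is monotone, one can take $\mu\in F^+$.}

\textbf{Step 1: a noise that preserves exponentials.} Fix $\varepsilon\in(0,\frac12)$. Represent $z_i$ by $n$ bits of which $i$ are ones, and flip each bit independently with probability $\varepsilon$. This defines a Markov kernel $P$ on $I$ with positive entries. We write $\nu P$ and $Pf$ for its actions on laws and on functions.

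Let $f$ satisfy \eqref{eq:geom}. The representations of $z_{i-1}$ and $z_i$ differ in one bit. If $Y$ counts the ones among the other $n-1$ bits after flipping, then
\[
Pf(z_i)-Pf(z_{i-1})=(1-2\varepsilon)\,b\,\EE\big[q^Y(1-q)^{n-1-Y}\big]=(1-2\varepsilon)\,b\,q_\varepsilon^{\,i-1}(1-q_\varepsilon)^{n-i},
\]
where $q_\varepsilon=(1-\varepsilon)q+\varepsilon(1-q)\in(0,1)$. So $Pf$ is affine or exponential, even if $q\in\{0,1\}$. The maximizers of $\ip{Pf}\cdot$ on $\Ret(\M)$ therefore lie in $F^+$ if $b>0$, and in $F^-$ if $b<0$.

\textbf{Step 2: the last contact.} Fix $\theta<V_s(\M)$, and define the compact sets
\[
C=\{\nu\in\Laws(I):s(\nu)\ge\theta\},\qquad B_t=\{((1-t)\mu+t\rho)P:\mu\in\Ret(\M)\}.
\]
For small $\varepsilon$, the set $B_0$ meets $C$. Let $t^*$ be the largest $t\in[0,1]$ for which $B_t$ meets $C$. We show that
\begin{equation}\label{eq:contact}
((1-t^*)\mu+t^*\rho)P\in C
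\end{equation}
for some $\mu\in F^+\cup F^-$, with $\mu\in F^+$ in the monotone case. If $t^*=1$, any $\mu\in F^+$ works.

Otherwise, for $t\in(t^*,1)$, let $(\zeta_t,\chi_t)\in B_t\times C$ be a pair at minimal Euclidean distance. This distance is positive and tends to $0$ as $t\downarrow t^*$. The weights of $\zeta_t$ are bounded below by the smallest entry of $P$, so $\chi_t$ has full support when $t$ is close to $t^*$.

Take $\varphi=\frac12|\cdot-\zeta_t|^2$. If $\varphi(\nu)<\varphi(\chi_t)$, then $\nu\notin C$ and $s(\nu)<\theta\le s(\chi_t)$. Hence $f=\chi_t-\zeta_t$ is a local utility at $\chi_t$. It is nonzero and sums to zero, so \eqref{eq:geom} holds with $b\ne0$. If $s$ is monotone, moving a little mass of $\chi_t$ from $z_0$ to $z_n$ stays in $C$ and cannot decrease $\varphi$. Then $f(z_n)\ge f(z_0)$, so $b>0$.

Since $\zeta_t$ is the projection of $\chi_t$ on the convex set $B_t$, it maximizes $\ip f\cdot$ on $B_t$. Write $\zeta_t=((1-t)\mu_t+t\rho)P$. Then $\mu_t$ maximizes $\ip{Pf}\cdot$ on $\Ret(\M)$, and Step 1 applies. A limit point of $\mu_t$ as $t\downarrow t^*$ satisfies \eqref{eq:contact}. Letting $\varepsilon\to0$ and then $\theta\to V_s(\M)$ proves the claim, by compactness.

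\textbf{Step 3: policies.} For (a), take $\rho=\delta_{z_0}$. Monotonicity gives $s(\mu)\ge V_s(\M)$, where $\mu$ is the law of a $\lambda$-greedy policy. Restrict $\M$ to its $\lambda$-greedy actions. This MDP still achieves $\mu$, and it has an optimal Markov policy.

For (b), let $\rho$ be the law of a Markov $0$-greedy policy. Restrict $\M$ to the $\lambda$-greedy or $\lambda$-antigreedy actions that correspond to $\mu$. The functional $\nu\mapsto s((1-t)\nu+t\rho)$ inherits \eqref{eq:merge} from $s$, so it has an optimal Markov policy in the restricted MDP. The mixture of the two policies, with weights $t$ and $1-t$, attains $V_s(\M)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moments}}

\begin{proof}
Let $I=u\ZZ\cap[-2H-1,2H+1]$, with $1/u$ an integer such that $I$ contains both supports. Let $f$ be the gradient of $s$ at an interior point of $\Laws(I)$ where it exists. Then $|D_i|\le Lu$, and Lemma~\ref{lem:local} applies.

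If $q\in\{0,1\}$, then $f$ is constant on $I\cap[-H,H]$ and $\ip f{\nu-\mu}=0$. Otherwise $f$ extends to a function with $f'(z)=ce^{\lambda z}$. The mean value theorem on the first and last cells of $I$ gives $|c|e^{2H|\lambda|}\le L$. Put $\Delta_j=\ip{z^j}{\nu-\mu}$, so that $|\Delta_j|\le2H^j$. Then
\begin{align*}
|\ip f{\nu-\mu}|\le|c|\sum_{j\ge1}\frac{|\lambda|^{j-1}|\Delta_j|}{j!}
&\le|c|e^{|\lambda|}\max_{j\le K}|\Delta_j|+2H|c|\sum_{i\ge K}\frac{(H|\lambda|)^i}{i!}\\
&\le L\max_{j\le K}|\Delta_j|+2HL\,2^{-K}.
\end{align*}
By the theorems of Rademacher and Fubini, for each $\varepsilon\in(0,1)$ and almost every $\rho\in\Laws(I)$, the function $s$ is differentiable at almost every point of the segment from $(1-\varepsilon)\mu+\varepsilon\rho$ to $(1-\varepsilon)\nu+\varepsilon\rho$. Integrate the bound along such a segment, and let $\varepsilon\to0$.
\end{proof}

\section{Proof of the main results}\label{ap:main}

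We first prove Proposition~\ref{prop:chain}, and then derive Theorem~\ref{th:main} and the two corollaries.

\subsection{Proof of Proposition~\ref{prop:chain}}

\begin{proof}
A \emph{constant} is a quantity that depends on $s$ but not on the game. The reduction uses finitely many rational constants and no other information about $s$.

\textbf{Step 1: one MDP where memory helps.}
By Lemma~\ref{lem:merge} and continuity, \eqref{eq:merge} fails for some rational $m,m_0,m_1,\nu_0,\nu_1$. Let $\ell\ge1$ be an integer such that all five are supported in $[-\ell,\ell]$, and put $L=2\ell+3$. Let $p>0$ be the mass of $m_0+m_1$, and let $W$ have law $(m_0+m_1)/p$.

We define two MDPs. With probability $1-p$, both pay a reward drawn from the normalization of $m$, and stop. Otherwise, $\Early$ lets the agent choose $i\in\{0,1\}$, and then pays $W$ and an independent reward of law $\nu_i$. The MDP $\Late$ is the same, except that $W$ is paid before the choice.

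The compact set $\Ret(\Early)$ consists of the laws on the right of \eqref{eq:merge}. The law $\nu^*$ on the left belongs to $\Ret(\Late)$: after $W=w$, choose $i$ with probability proportional to $m_i(\{w\})$. By continuity there are rationals $\theta_0<\theta_1$ and $r>0$ such that, for laws $\nu$ on $[-L-1,L+1]$,
\begin{equation}\label{eq:gap}
W_1(\nu,\Ret(\Early))\le r\ \Rightarrow\ s(\nu)<\theta_0,
\qquad
W_1(\nu,\nu^*)\le r\ \Rightarrow\ s(\nu)>\theta_1 .
\end{equation}
Fix $\delta\le\frac13$, the inverse of an integer, such that $(4L+4)\delta\le r$ and the five measures are supported in $\delta\ZZ$.

\textbf{Step 2: smoothing.}
Let $Q$ be a power of two, chosen in Step 4. Put $u=\delta/Q$ and $\Lambda=u\ZZ\cap[-L,L]$. All returns below will lie in $\Lambda$. Let $\Unif$ pay a uniform return on $\Lambda$, and let $\Free$ let the agent select any return in $\Lambda$. For $f:\Lambda\to\RR$, define
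\[
\|f\|=V_f(\Free)-V_f(\Unif)=\max_\Lambda f-\frac1{|\Lambda|}\sum_{z\in\Lambda}f(z).
\]

Let $Y_1,Y_2,Y_3$ be independent and uniform on $[0,1]$, and put $\xi=u\lfloor Q(Y_1+Y_2+Y_3)\rfloor\in[0,3\delta]$. The variable $\xi/u$ is the sum of three uniform variables on $\{0,\dots,Q-1\}$ and of a carry equal to $0,1,2$ with probabilities $\frac16,\frac23,\frac16$, all independent. So $\xi$ can be generated exactly in $O(\log Q)$ steps. Let $\Early'$ and $\Late'$ be $\Early$ and $\Late$ followed by an independent reward $\xi$, and put
\[
\Gamma(f)=V_f(\Late')-V_f(\Early').
\]

Adding a constant to $f$ changes no difference of optimal values, so we always assume $\max_\Lambda f=0$. Extend $f$ by zero to $u\ZZ$, and then to $\RR$ by $f(z)=f(u\lfloor z/u\rfloor)$. Then $\int_\RR|f|=u|\Lambda|\,\|f\|\le(2L+1)\|f\|$. For real $w$, define
\[
\bar f(w)=\EE f\big(w+\delta(Y_1+Y_2+Y_3)\big),\qquad g(w)=\ip{\bar f(w+\cdot)}{\nu_1-\nu_0}.
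\]
For $w\in u\ZZ$, we have $\bar f(w)=\EE f(w+\xi)$. The density of $\delta(Y_1+Y_2+Y_3)$ is compactly supported and has a Lipschitz derivative. Hence $g$ is $C^1$, and there is an integer constant $C\ge1$, independent of $Q$ and $f$, such that
\begin{equation}\label{eq:smooth}
\sup|g|,\quad \sup|g'|,\quad \mathrm{Lip}(g')\ \le\ C\|f\| .
\end{equation}
Writing $g_+$ and $g_-$ for the positive and negative parts,
\begin{equation}\label{eq:Gamma}
\Gamma(f)=p\big(\EE g_+(W)-(\EE g(W))_+\big)=p\min\big(\EE g_+(W),\EE g_-(W)\big)\in\big[0,C\|f\|\big].
\end{equation}

\textbf{Step 3: a sharp indifference point.}
Let $\mathcal G$ be the set of $C^1$ functions $g$ on $[-\ell-1,\ell+1]$ for which the three quantities in \eqref{eq:smooth} are at most $C$, and
\[
\max_{[-\ell,\ell]}g\ge\delta,\qquad \min_{[-\ell,\ell]}g\le-\delta .
\]
It is compact in $C^1$, by the Arzel\`a--Ascoli theorem, and does not depend on $Q$. By \eqref{eq:smooth} and \eqref{eq:Gamma}, it contains $g$ whenever $\|f\|=1$ and $\Gamma(f)\ge\delta$.

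A \emph{test} is a tuple $d=(\alpha_1,\alpha_2,w_1,w_2)$ with $\alpha_i$ rational, $|\alpha_1|+|\alpha_2|\le1$, and $w_i\in[-\ell,\ell]$ dyadic. Put $g_d(w)=\alpha_1g(w+w_1)+\alpha_2g(w+w_2)$.

\emph{There are a finite nonempty set $\mathcal D$ of tests and a rational $c>0$ such that, for each $g\in\mathcal G$, some $d\in\mathcal D$ and some real $z$ satisfy}
\begin{equation}\label{eq:cross}
[z-c,z+c]\subseteq[-1,1],\qquad g_d(z)=0,\qquad g_d'\ge c\ \text{ on }[z-c,z+c].
\end{equation}

To see this, fix $g\in\mathcal G$. The vectors $(g(w),g'(w))$, for $w\in[-\ell,\ell]$, span $\RR^2$. Otherwise $g$ would be a multiple of some $e^{\lambda w}$ on that interval, and could not take both signs. By density, two dyadic points $w_1,w_2$ give independent vectors. So there are real $\alpha_1,\alpha_2$ with $|\alpha_1|+|\alpha_2|<1$, $g_d(0)=0$ and $g_d'(0)>0$. For some rational $c_g\in(0,\frac12]$, it follows that
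\[
g_d(-c_g)<0<g_d(c_g),\qquad g_d'>c_g\ \text{ on }[-2c_g,2c_g].
\]
These strict inequalities persist for nearby rational $\alpha_i$, and then on a $C^1$-neighborhood of $g$. Take a finite subcover of $\mathcal G$, and let $c\le\frac12$ be the smallest of its constants $c_g$. This proves the statement. If $\mathcal G$ is empty, take any test and $c=\frac12$.

For each $d\in\mathcal D$, the signed measure $\sum_i\alpha_i\tau_{w_i}(\nu_1-\nu_0)$ has mass zero and total variation norm at most $2$. Complete its positive and negative parts with an atom at $0$, to obtain rational laws $\mu_1^d$ and $\mu_0^d$ on $[-2\ell,2\ell]$. Then
\[
g_d(w)=\ip{\bar f(w+\cdot)}{\mu_1^d-\mu_0^d}.
\]
Fix an integer constant $\kappa$ with $c(\kappa-\frac12)\ge\frac C2+1$.

\textbf{Step 4: encoding the game.}
Let $Q$ be the smallest power of two such that $(\kappa N+1)u\le c$ and the points $w_i$ of all tests in $\mathcal D$ lie in $u\ZZ$. Then $1/u=O(N)$. The MDP $\Game^+$ runs as follows.
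\begin{enumerate}
\item A test $d\in\mathcal D$ is drawn uniformly, and a uniform reward $w\in u\ZZ\cap[-1,1]$ is paid.
\item The agent chooses a mode, \emph{play} or \emph{skip}.
\item A fair coin selects one of two tracks.
\begin{itemize}
\item On the \emph{game track}, the reward $-\kappa uT$ is paid, and $n$ rounds follow. In round $i$, a fair bit $y_i$ is drawn, the agent guesses a bit, and a fair bit $y_i'$ is drawn. The reward is $\kappa u(a_i^{y_i}+b_i^{y_i'})$. The agent becomes \emph{marked} if the mode is play and it guessed every $y_i'$ correctly.
\item On the \emph{idle track}, no reward is paid. If the mode is skip, the agent becomes marked with probability $2^{-n}$. If the mode is play, it is not marked.
\end{itemize}
\item An unmarked agent chooses between rewards of laws $\mu_0^d$ and $\mu_1^d$. For a marked agent, a fair coin chooses. Finally, $\xi$ is paid.
\end{enumerate}
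The MDP $\Game$ is the same, with the mode forced to be play. The state needs only the test, the position in this procedure and a few bits, so both MDPs have polynomial size. Their returns have absolute value at most $1+1+2\ell+1=L$ and lie in $\Lambda$.

We compute their optimal values for a utility $f$. At stage 4, with accumulated reward $v$, an unmarked agent has value $F(v)=\max_i\ip{\bar f(v+\cdot)}{\mu_i^d}$. A marked agent has value $F(v)-\frac12|g_d(v)|$. Given $d$ and $w$, the law of $v$ depends neither on the mode nor on the guesses. So the agent only has to minimize its expected loss from being marked.

Deterministic policies suffice for a utility. Restricted to the histories on which all guesses so far were correct, a deterministic guessing rule is exactly a strategy $\sigma$ for the player of the subset-sum game. Let $S^\sigma(y)$ be the sum that $\sigma$ produces against the adversary's moves $y\in\{0,1\}^n$. On the game track, each $y$ occurs together with $n$ correct guesses with probability $4^{-n}$, and the sum is then $S^\sigma(y)$. With $y$ uniform, the smallest losses in the two modes are therefore
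\begin{equation}\label{eq:loss}
\text{play: }\ 2^{-n-2}\min_\sigma\EE_y\big|g_d\big(w+\kappa u(S^\sigma(y)-T)\big)\big|,
\qquad
\text{skip: }\ 2^{-n-2}\,|g_d(w)| .
\end{equation}
The difference $V_f(\Game^+)-V_f(\Game)$ is the average over $(d,w)$ of the positive part of the first loss minus the second.

\emph{Case 1: the game is winning.} Some strategy has $S^\sigma\equiv T$, so skipping never helps:
\begin{equation}\label{eq:win}
V_f(\Game^+)=V_f(\Game)\quad\text{for all }f .
\end{equation}

\emph{Case 2: the game is losing.} Put $\gamma=u^24^{-n}/(12\,C|\mathcal D|)$. We claim that
\begin{equation}\label{eq:lose}
V_f(\Game^+)-V_f(\Game)\ \ge\ \gamma\,\big(\Gamma(f)-\delta\|f\|\big)_+\quad\text{for all }f .
\end{equation}
The left side is nonnegative, both sides are positively homogeneous, and $\Gamma(f)=0$ if $\|f\|=0$. So we may assume $\|f\|=1$ and $\Gamma(f)\ge\delta$. Then $g\in\mathcal G$, and we take $d$ and $z$ as in \eqref{eq:cross}.

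Let $w$ be a point of $u\ZZ\cap[-1,1]$ nearest to $z$, so that $|g_d(w)|\le Cu/2$. If a play has sum $S\ne T$, the point $w+\kappa u(S-T)$ is at a distance between $(\kappa-\frac12)u$ and $c$ from $z$. By \eqref{eq:cross} and the choice of $\kappa$,
\[
\big|g_d(w+\kappa u(S-T))\big|\ \ge\ c(\kappa-\tfrac12)u\ \ge\ |g_d(w)|+u .
\]
Every strategy misses $T$ with probability at least $2^{-n}$. For this pair $(d,w)$, the first loss in \eqref{eq:loss} thus exceeds the second by at least $4^{-n-1}u$. The pair is drawn with probability at least $u/(3|\mathcal D|)$. The left side of \eqref{eq:lose} is therefore at least $C\gamma\ge\gamma\,\Gamma(f)$, which proves the claim.

\textbf{Step 5: the chain.}
Let $J$ be the smallest power of two with $J\ge1/(\delta\gamma)$. Then $\log J=O(n+\log N)$. With $t=j/J$, define
\[
\K_j=(1-2\delta)\big[(1-t)\,\Early'+t\,\Late'\big]+\delta\big[(1-t)\,\Free+t\,\Unif\big]+\delta\,\Game ,
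\]
and let $\K_j^+$ be the same mixture with $\Game^+$ in place of $\Game$. Both can be computed in polynomial time from the game and $j$.

Adding $\xi$ moves a law by at most $3\delta$ in $W_1$. Replacing a fraction $2\delta$ of its mass within $[-L,L]$ moves it by at most $4L\delta$. So every law in $\Ret(\K_0)$ is within $(4L+3)\delta$ of $\Ret(\Early)$, and some law in $\Ret(\K_J)$ is within $(4L+3)\delta$ of $\nu^*$. A translation by at most $\delta$ keeps these distances at most $r$. Property (a) follows from \eqref{eq:gap}.

Property (b) follows from \eqref{eq:win} and \eqref{eq:dual}. If the game is losing, \eqref{eq:lose} gives, for every $f$,
\begin{align*}
V_f(\K_{j+1})-V_f(\K_j)=\frac{(1-2\delta)\Gamma(f)-\delta\|f\|}{J}
&\le\delta\gamma\,\big(\Gamma(f)-\delta\|f\|\big)_+\\
&\le\delta\big(V_f(\Game^+)-V_f(\Game)\big)=V_f(\K_j^+)-V_f(\K_j).
\end{align*}
Property (c) follows from \eqref{eq:dual}.
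\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Given a subset-sum game, we use the MDPs of Proposition~\ref{prop:chain}.

\textbf{Optimal values.} Put $\varepsilon=(\theta_1-\theta_0)/(8J)$, and call the planner with accuracy $\varepsilon$. This requires $k=O(n+\log N)$ bits. Let $\hat v_j$ be its answer on $\K_j$. By (a), $\hat v_J-\hat v_0\ge8J\varepsilon-2\varepsilon\ge6J\varepsilon$. Bisect the interval $[0,J]$, always keeping the half on which $\hat v$ increases more. After $\log_2J$ steps, we obtain $j$ with $\hat v_{j+1}-\hat v_j\ge6\varepsilon$.

Let $\hat v^+$ be the answer on $\K_j^+$. If the game is winning, (b) gives $\hat v^+\le\hat v_j+2\varepsilon$. If it is losing, (c) gives $\hat v^+\ge\hat v_{j+1}-2\varepsilon\ge\hat v_j+4\varepsilon$. This decides the game.

\textbf{Optimal actions.} Now $V_s(\tau_c\M)$ is strictly increasing in $c$. If the two first actions of an MDP lead to two given MDPs, the oracle names one of them whose value is at least that of the other. Ties may be broken arbitrarily.

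Put $\zeta=\delta/(2J)$ and $\K_j'=\tau_{-2j\zeta}\K_j$. By (a), $V_s(\K_J')>V_s(\K_0')$. Bisection, comparing each midpoint with $\K_0'$, finds $j$ with $V_s(\K_j')\le V_s(\K_0')\le V_s(\K_{j+1}')$. Finally, compare $\M=\tau_{-(2j+1)\zeta}\K_j^+$ with $\K_j'$. If the game is winning,
\[
V_s(\M)=V_s(\tau_{-\zeta}\K_j')<V_s(\K_j').
\]
If it is losing,
\[
V_s(\M)\ge V_s(\tau_\zeta\K_{j+1}')>V_s(\K_{j+1}')\ge V_s(\K_j').
\]
Both comparisons are strict, so the oracle's answer decides the game.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dichotomy}}

\begin{proof}
Part (a) and the hardness in (b) follow from Theorems~\ref{th:structure} and~\ref{th:main}. Let $s$ be effective and Markov optimizable, with Lipschitz constant $L=2^{\mathrm{poly}(H)}$ on $[-2H-1,2H+1]$. Put $\varepsilon=2^{-k-2}$, and take a polynomially bounded $K$ with $L(2H+1)2^{-K}\le\varepsilon$.

A certificate consists of a Markov policy $\pi$ and a law $\mu$ on $[-H,H]$ with at most $K+1$ atoms, all their parameters being multiples of $2^{-B}$. It is valid if the first $K$ moments of $\mu$ are within $2^{-K}$ of those of the return law $\nu^\pi$. Validity can be checked in polynomial time, by computing the moments with backward induction and the binomial formula. By Proposition~\ref{prop:moments}, a valid certificate has $|s(\mu)-s(\nu^\pi)|\le\varepsilon$.

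Rounding an optimal Markov policy to multiples of $2^{-B}$ gives a policy $\pi$ whose return law has moved by at most $2H^2|\mathcal A|2^{-B}$ in $W_1$. By Carath\'eodory's theorem, some law with at most $K+1$ atoms in $[-H,H]$ has the same first $K$ moments as $\nu^\pi$. Rounding that law changes each of these moments by $O(KH^K2^{-B})$. So for a polynomially bounded $B$, some valid certificate has $s(\nu^\pi)\ge V_s(\M)-\varepsilon$.

Score each valid certificate by a computed $\varepsilon$-approximation of $s(\mu)$. The largest score is within $3\varepsilon$ of $V_s(\M)$, and binary search with an NP oracle finds it to within $\varepsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}

\begin{proof}
By Theorem~\ref{th:main}, it is enough to show that these functionals are not Markov optimizable.

(a) Suppose that $\ip f\cdot$ is Markov optimizable and $f$ is not constant. For large $j$, the function $f$ has a nonzero increment on $2^{-j}\ZZ$. Take any finite window of this lattice that contains $0,1,2$ and in which that increment is neither first nor last. In Lemma~\ref{lem:local} we then have $0<q<1$, so $f$ agrees on the window with a function $a+bz$ or $a+be^{\lambda z}$. Such a function is determined by its values at $0,1,2$. It is therefore the same for all windows and all large $j$, and equals $f$ by continuity.

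For the upper bound, the optimal value at state $x$ with accumulated reward $w$ satisfies
\[
v_h(x,w)=\max_a\EE\,v_{h+1}\big(X',w+R_h(x,a)\big),\qquad v_{H+1}(x,w)=f(w).
\]
Depth-first evaluation, with an error of at most $2^{-k}/(H+1)$ at each level, uses polynomial space.

(b) Take a law on $\{0,1,2,3\}$ with cumulative weights $0<t_1<t_2<t_3<1$. Its distorted mean is $\sum_i(1-\beta(t_i))$. If $\beta$ is differentiable at these points, then $D_i=\beta'(t_i)$. Markov optimizability thus forces $\beta'(t_1)\beta'(t_3)=\beta'(t_2)^2$ for all such triples. Choose $t_2$ with $\beta'(t_2)>0$. Wherever it exists, $\beta'$ then equals a constant $c_1>0$ on $(0,t_2)$ and a constant $c_3>0$ on $(t_2,1)$. A triple with two points in the first interval and one in the second gives $c_1=c_3$. So $\beta$ is the identity.

(c) At a law with full support on $\{0,1,2,3\}$, the gradient is a quadratic polynomial with leading coefficient $c$. Hence $D_1D_3=D_2^2-4c^2\ne D_2^2$.

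(d) At such a law, the gradient of $\frac12(U_{-1}+U_1)$ has increments $D_i=\alpha e^{i}+\alpha'e^{-i}$ with $\alpha,\alpha'>0$. Hence $D_1D_3-D_2^2=\alpha\alpha'(e-e^{-1})^2>0$.

For the minimum, $U_1-U_{-1}$ vanishes at $\delta_0$ and equals $2\log\cosh\frac32>1$ at $\frac12(\delta_0+\delta_3)$. It therefore equals $1$ at some law $\nu$ with full support on $\{0,1,2,3\}$. The function $\varphi=\frac12(U_{-1}+1+U_1)$ is at least $\min(U_{-1}+1,U_1)$, with equality at $\nu$. Its gradient is thus a local utility of the minimum, and the same computation applies.
\end{proof}

\end{document}
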